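\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{^{\intercal}}
\newcommand{\emin}{\epsilon_{\min}}
\newcommand{\emax}{\epsilon_{\max}}
\newcommand{\Ndet}{N_{\mathrm{det}}}
\newcommand{\Nran}{N_{\mathrm{ran}}}

\title{The Cost of an Unknown Noise Level for Deterministic and Randomized Gradient Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient approximations for noisy functions are usually analyzed under the assumption that the noise bound $\epsilon_f$ is known. We determine what it costs to drop this assumption. Let $\phi:\R^n\to\R$ have an $L$-Lipschitz gradient, with $L$ known, and let $\epsilon_f$ be known only to lie in an interval whose endpoints have ratio $R$. We ask for an estimate of $\nabla\phi(x)$, at one point $x$, that has relative error at most $\theta<1$ whenever $\|\nabla\phi(x)\|\ge S\sqrt{nL\epsilon_f}$. When $\epsilon_f$ is known, forward differences achieve this with $n$ evaluations and $S=2/\theta$. For every $S\ge16/\theta$, we prove that the optimal number of evaluations for deterministic methods, including adaptive ones, is $\Theta\big(n(1+\log R/\log S)\big)$. For randomized methods with failure probability $\delta$ it is
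\[
\Theta\left(n+\frac{\log R}{\log (Sn)}\Big(1+\frac{\log(1/\delta)}{\log (Sn)}\Big)\right),
\]
provided also that $\theta\le1/2$, $e^{-n}\le\delta\le1/4$ and $\log R\le n^2$. All implied constants are absolute. Thus the cost of an unknown noise level multiplies the dimension for deterministic methods, and is only added to it for randomized ones. Both lower bounds hold when the noise is rounding error.
\end{abstract}

\section{Introduction}

Suppose that we wish to solve
\begin{align*}
\min_{x\in\R^n}\phi(x),
\end{align*}
where $\phi$ has an $L$-Lipschitz gradient but can be observed only through values $f(x)$ that differ from $\phi(x)$ by at most $\epsilon_f$. Many derivative-free algorithms build an estimate $g(x)$ of $\nabla\phi(x)$ from such values and pass it to a gradient method.

Berahas, Cao, Choromanski and Scheinberg \cite{BCCS} compared the standard estimates: finite differences, linear interpolation, Gaussian smoothing and smoothing on a sphere. For each one they gave a sample size, a sampling radius, and a threshold on $\|\nabla\phi(x)\|$ above which the relative error is at most $\theta$; see \cite{BCSsurvey} for updated bounds. Forward finite differences (FFD) need $n$ samples, the radius $2\sqrt{\epsilon_f/L}$, and $\|\nabla\phi(x)\|\ge2\sqrt{nL\epsilon_f}/\theta$. Every radius in \cite{BCCS} is computed from $\epsilon_f$, and the authors single out knowledge of $\epsilon_f$ as a key assumption. They find that the randomized estimates save no evaluations, and they ask whether random sampling might help in some other noisy setting.

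We show that such a setting arises as soon as that assumption is removed. Suppose that $\epsilon_f$ is known only up to a factor $R$. An obvious remedy is to run FFD on a geometric grid of radii, which takes on the order of $n\log R$ evaluations. This looks wasteful, since only one number is missing. One might hope to find it by bisection, or to design a single sample set whose pairwise differences serve many radii at once. Our main result is that no deterministic method can save more than a constant factor. In contrast, a few evaluations along random directions at each radius are enough to select a radius for a single run of FFD.

The choice of a differencing interval has a long history. The procedures of Gill, Murray, Saunders and Wright \cite{GMSW} and of Shi, Xie, Xuan and Nocedal \cite{SXXN} take the noise level as an input and adapt to the unknown higher derivatives. Mor\'e and Wild \cite{MW} estimate the noise level from a difference table under a stochastic model of the noise, and the method of \cite{BBN} applies their estimator along a random direction. Pilot samples have also been used to calibrate finite differences for stochastic simulations \cite{LLP}. Comparing estimates across a grid of radii is Lepskii's principle \cite{Lepskii}, which was applied to numerical differentiation in \cite{LP}. These works supply procedures. To our knowledge, the number of evaluations that is \emph{necessary} for adaptation in $n$ dimensions has not been determined.

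Lower bounds for gradient estimation are available for stochastic noise \cite{AH,LLZ}. For bounded noise, the lower bounds in \cite{SV,JLGJ,PPTG,Loginov} hide a random direction below a fixed noise level, and so limit the noise that an optimization algorithm can tolerate. Our randomized lower bound applies this construction at a random scale. Random orthogonal directions are known to reduce the truncation error of finite differences \cite{Loginov}, and deterministic and randomized zeroth-order optimization have been separated for exact function values \cite{PTJ}. None of these results concerns the dependence on $R$.

Our deterministic lower bound rests on a geometric fact that may be of separate interest. Roughly speaking, a set of $N$ points in $\R^n$ can act as a finite difference stencil at no more than about $N/n$ well-separated scales. The separation required does not grow with $n$ or $N$.

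\paragraph{Organization} The rest of this section states the assumptions and summarizes the results. Section~\ref{sec:main} treats deterministic and then randomized methods, giving in each case a method followed by a lower bound. Section~\ref{sec:final} discusses limitations and open questions. Appendix~\ref{app} contains auxiliary derivations.

\subsection{Assumptions}

We use the first two assumptions of \cite{BCCS}, except that the noise bound is no longer given.

\begin{assumption}[Bounded noise of unknown level]\label{as:noise}
There is an unknown $\epsilon_f\in[\emin,\emax]$ such that $|f(y)-\phi(y)|\le\epsilon_f$ for all $y\in\R^n$. The numbers $0<\emin\le\emax$ are known, and $R=\emax/\emin$.
\end{assumption}

\begin{assumption}[Lipschitz gradient]\label{as:smooth}
The function $\phi$ is differentiable and $\nabla\phi$ is $L$-Lipschitz on $\R^n$, where $L>0$ is known.
\end{assumption}

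Norms are Euclidean and logarithms are natural. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

A \emph{deterministic method with $N$ evaluations} receives $x$ and $f(x)$. It then evaluates $f$ at no more than $N$ further points and returns a vector $g(x)$. Each point may depend on the earlier values, and $g(x)$ may be any function of the data. A \emph{randomized method} does the same, measurably, with the help of a random seed. The pair $(\phi,f)$ is fixed before the seed is drawn.

In the lower bounds, $f(y)$ is $\phi(y)$ rounded to the nearest multiple of $2\epsilon_f$, with ties broken toward zero. We call this \emph{rounding noise}. It satisfies Assumption~\ref{as:noise}, and it gives $f(y)=0$ whenever $|\phi(y)|\le\epsilon_f$.

\subsection{Summary of Results}

Fix $\theta\in(0,1)$. The accuracy requirement is the \emph{norm condition}
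\begin{align}\label{eq:norm}
\|g(x)-\nabla\phi(x)\|\le\theta\|\nabla\phi(x)\|,
\end{align}
on which the line search analysis of \cite{BCS} is based. We require it whenever
\begin{align}\label{eq:thr}
\|\nabla\phi(x)\|\ge S\sqrt{nL\epsilon_f}.
\end{align}

\begin{definition}
A method \emph{has threshold $S$} if \eqref{eq:norm} holds for all $\epsilon_f$, $\phi$ and $f$ that satisfy Assumptions~\ref{as:noise} and \ref{as:smooth} and condition \eqref{eq:thr}. For a randomized method, \eqref{eq:norm} must hold with probability at least $1-\delta$ on each such instance. We write $\Ndet$ and $\Nran$ for the least number of evaluations with which a deterministic, respectively randomized, method can have threshold $S$.
\end{definition}

Table~\ref{tab} lists the results, which are proved in Corollaries~\ref{cor:det} and \ref{cor:ran}.

\begin{table}[ht]
\centering
\small
\caption{Evaluations needed for \eqref{eq:norm} under \eqref{eq:thr}. The implied constants are absolute. The row marked $*$ assumes $\theta\le1/2$, $e^{-n}\le\delta\le1/4$ and $\log R\le n^2$.}
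\label{tab}
\begin{tabular}{llcc}
\toprule
\textbf{Noise level} & \textbf{Method} & $\boldsymbol S$ & $\boldsymbol N$\\
\midrule
Known & Forward differences \cite{BCCS} & $2/\theta$ & $n$\\[4pt]
Unknown & Best deterministic & any $S\ge16/\theta$ & $\Theta\Big(n+n\,\frac{\log R}{\log S}\Big)$\\[6pt]
Unknown & Best randomized$^*$ & any $S\ge16/\theta$ & $\Theta\Big(n+\frac{\log R}{\log(Sn)}\big(1+\frac{\log(1/\delta)}{\log(Sn)}\big)\Big)$\\
\bottomrule
\end{tabular}
\end{table}

We also find the exact exponent of $R$ for a fixed deterministic budget. Let $\theta=1/2$, let $m\ge1$ be an integer, and let $R\ge16^m$. The infimum $S_m$ of the thresholds of deterministic methods with $mn$ evaluations satisfies
\begin{align}\label{eq:budget}
\frac{c}{m^2}\,R^{1/(4m)}\le S_m\le 8R^{1/(4m)}.
\end{align}
Neither side depends on the dimension.

\section{Gradient Approximations without the Noise Level}\label{sec:main}

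Throughout this section we translate $x$ to the origin and work with the two lengths
\begin{align*}
\nu=\sqrt{\epsilon_f/L}\qquad\text{and}\qquad \ell=\|\nabla\phi(0)\|/L.
\end{align*}
The first lies in a known interval $[\nu_{\min},\nu_{\max}]$ with $\nu_{\max}/\nu_{\min}=\sqrt R$. Condition \eqref{eq:thr} reads $\ell\ge S\sqrt n\,\nu$.

\subsection{Gradient Estimation via Repeated Finite Differences}

The FFD estimate with radius $\sigma$ has entries $(f(\sigma e_i)-f(0))/\sigma$. By Taylor's theorem (see \cite[Theorem 2.1]{BCCS}), its error is at most
\begin{align}\label{eq:ffd}
\frac{\sqrt nL\sigma}{2}+\frac{2\sqrt n\,\epsilon_f}{\sigma}.
\end{align}
A rough estimate of $\ell$ can replace $\epsilon_f$ in the choice of $\sigma$.

\begin{lemma}\label{lem:last}
Let Assumptions~\ref{as:noise} and \ref{as:smooth} hold, and let \eqref{eq:thr} hold with $S\ge16/\theta$. If $\ell/4\le\hat\ell\le2\ell$, then FFD with $\sigma=\theta\hat\ell/(2\sqrt n)$ satisfies \eqref{eq:norm}.
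\end{lemma}

\begin{proof}
The first term of \eqref{eq:ffd} is at most $\theta L\ell/2$. The second is at most $16nL\nu^2/(\theta\ell)\le16L\ell/(\theta S^2)\le\theta L\ell/16$.
\end{proof}

The following estimate is a form of Lepskii's principle. Given an integer $m\ge1$, put $A=R^{1/(4m)}$ and $\sigma_j=2\nu_{\min}A^{2j-1}$ for $j=1,\dots,m$. For $i=1,\dots,n$, choose
\begin{align}\label{eq:rep}
[g]_i\in\arg\min_{a\in\R}\ \max_{1\le j\le m}\Big\{|f(\sigma_je_i)-f(0)-a\sigma_j|-\frac{L\sigma_j^2}{2}\Big\}.
\end{align}

\begin{theorem}\label{thm:detup}
Under Assumptions~\ref{as:noise} and \ref{as:smooth}, the estimate \eqref{eq:rep} uses $mn$ evaluations and satisfies
\begin{align*}
\|g-\nabla\phi(0)\|\le4R^{1/(4m)}\sqrt{nL\epsilon_f}.
\end{align*}
In particular, it has threshold $4R^{1/(4m)}/\theta$.
\end{theorem}

\begin{proof}
At $a=\partial_i\phi(0)$ the maximum in \eqref{eq:rep} is at most $2\epsilon_f$, so the same is true at $a=[g]_i$. Hence, for every $j$,
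\begin{align*}
|[g]_i-\partial_i\phi(0)|\le L\sigma_j+\frac{4\epsilon_f}{\sigma_j}=2\sqrt{L\epsilon_f}\Big(\frac{\sigma_j}{2\nu}+\frac{2\nu}{\sigma_j}\Big).
\end{align*}
Since $1\le\nu/\nu_{\min}\le A^{2m}$, some $j$ has $\sigma_j/(2\nu)\in[1/A,A]$. For that $j$ the right-hand side is at most $4A\sqrt{L\epsilon_f}$.
\end{proof}

\subsection{Lower Bound for Deterministic Methods}

We now show that the exponent $1/(4m)$ cannot be improved, even with almost $n$ more evaluations.

\begin{theorem}\label{thm:detlow}
Let $m\ge1$ be an integer, $\gamma,\theta\in(0,1)$ and $R\ge16^m$. If a deterministic method with $N\le(1-\gamma)(m+1)n$ evaluations has threshold $S$, then
\begin{align*}
S>c_0\gamma^2R^{1/(4m)},\qquad\text{where } c_0=10^{-6}.
\end{align*}
This remains true if the noise is rounding noise and \eqref{eq:norm} is weakened to $g(x)\T\nabla\phi(x)>0$.
\end{theorem}

We answer every query with zero. We then construct a noise level and a function that stays below that level at all the queried points, yet has a large gradient at the origin. The construction has three parts. Lemma~\ref{lem:scale} selects a scale at which the method has spent fewer than $n$ points. Lemma~\ref{lem:flat} finds a steep linear function that varies little between nearby sample points. Lemma~\ref{lem:interp} cancels this linear function on the sample set while changing its gradient at the origin only slightly.

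The scale of a sample point should not be measured by its distance from the origin, because a small stencil is also useful when it is centered at a nearby point. We use the farthest-first ordering \cite{Gonzalez} instead. Let $\X\subset\R^n$ be finite with $0\in\X$, and put $y_0=0$. For $i\ge1$, let $y_i$ be a remaining point of $\X$ that is farthest from $\{y_0,\dots,y_{i-1}\}$. We call this distance the \emph{insertion radius} $r_i$. The radii are nonincreasing, so for $t>0$ the set $\X_t=\{0\}\cup\{y_i:r_i>t\}$ is an initial segment of the ordering. It follows that
\begin{align}\label{eq:net}
\text{distinct points of $\X_t$ are more than $t$ apart, and every point of $\X$ is within $t$ of $\X_t$.}
\end{align}

\begin{lemma}\label{lem:scale}
Let $A\ge2$, $\nu_0>0$ and $\nu_j=A^{2j}\nu_0$ for $j=0,\dots,m$. Suppose that $\X$ has at most $(1-\gamma)(m+1)n$ nonzero points. Then there is a $j$ for which the insertion radii $r_i$ of the rescaled set $\X/\nu_j$ satisfy
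\begin{align}
\#\{i:1/A<r_i\le A\}&\le(1-\gamma/2)n,\label{eq:a}\\
\#\{i:2^{-k}/A<r_i\le2^kA\}&\le2^{k+3}n/\gamma\qquad\text{for all integers }k\ge0.\label{eq:b}
\end{align}
\end{lemma}

\begin{proof}
Let $s_1,\dots,s_N$ be the insertion radii of $\X$, so that those of $\X/\nu_j$ are $s_i/\nu_j$. Define
\begin{align*}
w_j=\#\{i:\nu_j/A<s_i\le A\nu_j\},\qquad t_j=\sum_{i=1}^N\min\Big\{1,\frac{As_i}{\nu_j},\frac{A\nu_j}{s_i}\Big\}.
\end{align*}
The intervals defining the $w_j$ are disjoint, so $\sum_jw_j\le N$. For fixed $i$, the indices $j$ with $\nu_j\ge s_i$ contribute at most $1+A^{-1}+A^{-3}+\dots\le2$ to $\sum_jt_j$, and so do the indices with $\nu_j<s_i$. Thus $\sum_jt_j\le4N$, and some $j$ satisfies
\begin{align*}
w_j+\frac\gamma8\,t_j\le\frac{(1+\gamma/2)N}{m+1}\le(1-\gamma/2)n.
\end{align*}
This gives \eqref{eq:a} and $t_j\le8n/\gamma$. Each index counted in \eqref{eq:b} contributes at least $2^{-k}$ to $t_j$, which proves \eqref{eq:b}.
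\end{proof}

We use \v{S}id\'ak's inequality \cite{Sidak}: if $\xi_1,\dots,\xi_K$ are jointly Gaussian and centered, then for all $a_i\ge0$,
\begin{align}\label{eq:sidak}
\P\big(|\xi_i|\le a_i\text{ for all }i\big)\ge\prod_{i=1}^K\P(|\xi_i|\le a_i).
\end{align}
We also use the following standard bounds, where $\xi\sim\mathcal N(0,1)$, $Z\sim\mathcal N(0,I_p)$ and $t>0$:
\begin{align}\label{eq:gauss}
\P(|\xi|>t)\le e^{-t^2/2},\qquad \P(\|Z\|\le t\sqrt p)\le(t\sqrt e)^p,\qquad\P\big(\|Z\|>(1+t)\sqrt p\big)\le e^{-pt^2/2}.
\end{align}

The next lemma is the main step. The use of \eqref{eq:sidak} to find a long vector in an intersection of slabs is due to Gluskin \cite{Gluskin}. One slab for each pair of sample points would be too many here. We reduce their number by treating vertices of high and low degree separately, a device borrowed from graph spanners \cite{ACIM}.

\begin{lemma}\label{lem:flat}
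Let $A\ge2$ and $\gamma\in(0,1)$. Let $\X\ni0$ be a finite subset of $\R^n$ whose insertion radii satisfy \eqref{eq:a} and \eqref{eq:b}. Then there is a vector $v$ with $\|v\|\ge2\cdot10^{-5}\gamma^2A\sqrt n$ such that
\begin{align}\label{eq:flat}
|v\T(y-z)|\le1+\|y-z\|^2\qquad\text{for all }y,z\in\X.
\end{align}
\end{lemma}

\begin{proof}
Put $\mathcal Y=\X_{1/A}$, $\beta=\gamma/16$ and $d_k=2^k\beta A$. Let $\Gamma_k$ be the graph on $\mathcal Y$ that joins distinct points at distance at most $d_k$. We identify an edge with the difference of its endpoints, up to sign. Fix $K\ge1$ so large that $d_K\ge\operatorname{diam}\X$ and $\X_{2^{-K}/A}=\X$. In Steps 2--5 the index $k$ runs over $1,\dots,K$.

\medskip\noindent\emph{Step 1: the edges of $\Gamma_0$ span at most $(1-\gamma/4)n$ dimensions.}
Let $w=|\mathcal Y\setminus\X_A|$, so that $w\le(1-\gamma/2)n$ by \eqref{eq:a}. The edges of a connected component $\mathcal C$ span at most $|\mathcal C|-1$ dimensions. Call a point of $\X_A$ \emph{linked} if its component contains another point of $\X_A$. Summing over components, the dimension of the span is at most $w$ plus the number of linked points.

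Let $y$ be linked, and take a simple path in $\Gamma_0$ from $y$ to another point of $\X_A$. By \eqref{eq:net} this path has more than $1/\beta$ edges. Its first $\lfloor1/(2\beta)\rfloor\ge1/(4\beta)$ vertices after $y$ lie within $A/2$ of $y$, so they belong to $\mathcal Y\setminus\X_A$. The closed balls of radius $A/2$ around the points of $\X_A$ are disjoint. Hence there are at most $4\beta w\le\gamma n/4$ linked points, which proves the claim.

\medskip\noindent\emph{Step 2: a few edges and a few points control $\Gamma_k$.}
Let $M_k$ be the number of nonisolated vertices of $\Gamma_k$. By \eqref{eq:b}, at most $2^{k+3}n/\gamma$ points of $\mathcal Y$ lie outside $\X_{2^kA}$. Since $2d_k\le2^kA$, two points of $\X_{2^kA}$ are never adjacent and never share a neighbor. Each nonisolated point of $\X_{2^kA}$ can therefore be charged to its own point of $\mathcal Y\setminus\X_{2^kA}$. This gives
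\begin{align*}
M_k\le2^{k+4}n/\gamma.
\end{align*}

Set $\Delta_k=2^{2k+7}/\gamma^2$. We build a set $H_k$ of points and a set $E_k$ of edges, starting with all vertices unmarked. As long as some vertex has at least $\Delta_k$ unmarked neighbors, we put that vertex in $H_k$, put its edges to those neighbors in $E_k$, and mark those neighbors. When this stops, we add to $E_k$ every edge that has an unmarked endpoint.

Each round marks at least $\Delta_k$ vertices, and the rounds add at most $M_k$ edges in total. The last addition has at most $M_k\Delta_k$ edges, because every vertex then has fewer than $\Delta_k$ unmarked neighbors. Therefore
\begin{align*}
|H_k|\le\frac{M_k}{\Delta_k}\le2^{-k-3}\gamma n,\qquad|E_k|\le2M_k\Delta_k\le\frac{2^{3k+12}n}{\gamma^3}.
\end{align*}
If an edge of $\Gamma_k$ is not in $E_k$, then each of its endpoints is joined to a point of $H_k$ by an edge of $E_k$. Consequently, if $v\T h=0$ for all $h\in H_k$, then
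\begin{align}\label{eq:hub}
|v\T(y-z)|\le2\max_{e\in E_k}|v\T e|\qquad\text{for every edge }\{y,z\}\text{ of }\Gamma_k.
\end{align}

\medskip\noindent\emph{Step 3: the points outside $\mathcal Y$.}
Join each point of $\X_{2^{-k}/A}\setminus\X_{2^{1-k}/A}$ to a nearest point of $\X_{2^{1-k}/A}$, and let $F_k$ be the set of these edges. They have length at most $2^{1-k}/A$ by \eqref{eq:net}, and $|F_k|\le2^{k+3}n/\gamma$ by \eqref{eq:b}. Every $y\in\X$ is connected to some $y'\in\mathcal Y$ by a path, possibly empty, that uses at most one edge from each $F_k$. In particular, $\|y-y'\|\le2/A\le1$.

\medskip\noindent\emph{Step 4: choice of $v$.}
Let $V$ be the subspace orthogonal to all edges of $\Gamma_0$ and to all points of $\bigcup_kH_k$. By Steps 1 and 2, its dimension $p$ is at least $\gamma n/4-\gamma n/8=\gamma n/8$. In particular, $p\ge1$. Let $Z$ be a standard Gaussian vector in $V$, and define $\tau>0$ by $e^{-\tau^2/2}=2^{-21}\gamma^4$. Consider the event
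\begin{align}\label{eq:slabs}
|Z\T e|\le\tau\sqrt k\,\|e\|\qquad\text{for all $k$ and all }e\in E_k\cup F_k.
\end{align}
Level $k$ has at most $2^{3k+13}n/\gamma^3$ constraints. By \eqref{eq:gauss}, each fails with probability at most $(2^{-21}\gamma^4)^k$. We apply \eqref{eq:sidak} and the inequality $1-a\ge e^{-2a}$ for $0\le a\le1/2$. The probability of \eqref{eq:slabs} is then at least
\begin{align*}
\exp\Big(-\frac{2^{14}n}{\gamma^3}\sum_{k\ge1}(2^{-18}\gamma^4)^k\Big)\ge e^{-\gamma n/8}\ge e^{-p}.
\end{align*}
On the other hand, $\P(\|Z\|\le\sqrt p/5)\le(\sqrt e/5)^p<e^{-p}$. Hence some realization $Z_0\in V$ satisfies \eqref{eq:slabs} and has $\|Z_0\|>\sqrt p/5$. Put $v=d_0Z_0/(40\tau)$. Since $\tau^2=42\log2+8\log(1/\gamma)\le30/\gamma$, we have
\begin{align*}
\|v\|\ge\frac{\gamma A}{640}\sqrt{\frac{\gamma}{30}}\cdot\frac15\sqrt{\frac{\gamma n}{8}}\ge2\cdot10^{-5}\gamma^2A\sqrt n.
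\end{align*}

\medskip\noindent\emph{Step 5: verification of \eqref{eq:flat}.}
First let $y',z'\in\mathcal Y$. If $\|y'-z'\|\le d_0$, then $v\T(y'-z')=0$. Otherwise $d_k/2<\|y'-z'\|\le d_k$ for some $k\ge1$. Then \eqref{eq:hub}, \eqref{eq:slabs} and $2\sqrt k\le2^k$ give
\begin{align*}
|v\T(y'-z')|\le\frac{2\sqrt k\,d_0d_k}{40}\le\frac{d_k^2}{40}\le\frac{\|y'-z'\|^2}{10}.
\end{align*}
Now let $y,z\in\X$, and let $y',z'\in\mathcal Y$ be the points given by Step 3. Summing \eqref{eq:slabs} along the path from $y$ to $y'$, we get
\begin{align*}
|v\T(y-y')|\le\frac{d_0}{40A}\sum_{k\ge1}\sqrt k\,2^{1-k}\le\frac{\beta}{10},
\end{align*}
and likewise for $z$. Moreover, $\|y'-z'\|^2\le(\|y-z\|+2)^2\le2\|y-z\|^2+8$. Altogether,
\begin{align*}
|v\T(y-z)|\le\frac\beta5+\frac{2\|y-z\|^2+8}{10}\le1+\|y-z\|^2.
\end{align*}
\end{proof}

The last ingredient is a special case of Ilmanen's insertion lemma; see \cite{Bernard}. Appendix~\ref{app:interp} gives a proof by the convex envelope construction used in \cite{ALM}.

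\begin{lemma}\label{lem:interp}
Let $\X\ni0$ be finite and let $v$ satisfy \eqref{eq:flat}. Then there is a function $\psi:\R^n\to\R$ with $4$-Lipschitz gradient such that $|\psi(y)-v\T y|\le1/2$ for all $y\in\X$, and $\|\nabla\psi(0)\|\le4$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:detlow}]
Run the method with $f(0)=0$ and with every query answered by $0$. Let $\X$ consist of the origin and the queried points, and let $g_0$ be the output. Apply Lemma~\ref{lem:scale} with $A=R^{1/(4m)}\ge2$ and $\nu_0=\nu_{\min}$. The resulting scale $\nu=\nu_j$ lies in $[\nu_{\min},\nu_{\max}]$, so $\epsilon_f=L\nu^2$ is an admissible noise level.

Apply Lemmas~\ref{lem:flat} and \ref{lem:interp} to $\X/\nu$, and set
\begin{align*}
\phi_0(y)=\begin{cases}\tfrac14\big(v\T y-\psi(y)\big)&\text{if }\|v\|\ge8,\\ \sin(e_1\T y)&\text{otherwise.}\end{cases}
\end{align*}
In both cases $\nabla\phi_0$ is $1$-Lipschitz, $|\phi_0|\le1$ on $\X/\nu$, and $\|\nabla\phi_0(0)\|\ge\|v\|/8$. The two functions $\phi_\pm(y)=\pm\epsilon_f\,\phi_0(y/\nu)$ therefore satisfy Assumption~\ref{as:smooth}. They are bounded by $\epsilon_f$ in absolute value on $\X$, and
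\begin{align*}
\|\nabla\phi_\pm(0)\|\ge\frac{\|v\|}{8}\sqrt{L\epsilon_f}\ge c_0\gamma^2A\sqrt{nL\epsilon_f}.
\end{align*}
With rounding noise, both functions produce only zero answers, so the method returns $g_0$ for both. If $S\le c_0\gamma^2A$, then both satisfy \eqref{eq:thr}. Their gradients are opposite, so $g_0\T\nabla\phi_\pm(0)\le0$ for one choice of sign. For that function \eqref{eq:norm} also fails, since $\theta<1$.
\end{proof}

Theorems~\ref{thm:detup} and \ref{thm:detlow}, with $\gamma=1/(m+1)$, prove \eqref{eq:budget}. We now solve for the number of evaluations.

\begin{corollary}\label{cor:det}
Let $n\ge1$, $R\ge1$, $\theta\in(0,1)$ and $S\ge16/\theta$. For every $\gamma\in(0,1)$,
\begin{align*}
\max\Big\{n,\ \frac{(1-\gamma)\,n\log R}{4\log\big(S/(c_0\gamma^2)\big)}\Big\}\ \le\ \Ndet\ \le\ 2n+\frac{n\log R}{4\log(S/8)}.
\end{align*}
Hence $\Ndet=\Theta\big(n(1+\log R/\log S)\big)$ with absolute constants. If $S\to\infty$ and $\log R/\log S\to\infty$, then $\Ndet=(1+o(1))\,n\log R/(4\log S)$, uniformly in $n$.
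\end{corollary}

\begin{proof}
For the upper bound, let $m$ be the least positive integer with $R^{1/(4m)}\le S/8$. Under \eqref{eq:thr}, the estimate $g$ of Theorem~\ref{thm:detup} has error at most $\|\nabla\phi(0)\|/2$. Lemma~\ref{lem:last} then applies with $\hat\ell=\|g\|/L$. The total cost is $(m+1)n$.

If a method uses fewer than $n$ evaluations, then some arbitrarily steep linear function and its negative vanish at all the points it queries on zero answers. Hence $\Ndet\ge n$. Now let $m$ be the integer part of $\log R/\big(4\log(S/(c_0\gamma^2))\big)$. If $m=0$, there is nothing more to prove. Otherwise $R^{1/(4m)}\ge S/(c_0\gamma^2)\ge2$, and Theorem~\ref{thm:detlow} gives $\Ndet>(1-\gamma)(m+1)n$.

The last two claims follow by taking $\gamma=1/2$, and by letting $\gamma$ tend to zero slowly.
\end{proof}

\subsection{Gradient Estimation via Random Probes}

By Lemma~\ref{lem:last}, it suffices to estimate the single number $\ell$. A \emph{probe of radius $\rho$} draws $u$ uniformly from the unit ball and uses two evaluations to compute
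\begin{align*}
D=\frac{\sqrt n\,|f(\rho u)-f(-\rho u)|}{2\rho L}.
\end{align*}
Put $\eta=\sqrt n\,\nu^2/\rho$. Under Assumptions~\ref{as:noise} and \ref{as:smooth}, for all $t>0$,
\begin{align}\label{eq:probe}
\P(D>t)\le\Big(\frac{\ell+\rho+\eta}{t}\Big)^2,\qquad\text{and}\qquad\P(D\le t)\le\frac{t+\eta}{\ell-\rho}\quad\text{if }\rho<\ell;
\end{align}
see Appendix~\ref{app:probe}. Thus a probe measures $\ell$ whenever $\sqrt n\,\nu^2/\ell\ll\rho\ll\ell$. Under \eqref{eq:thr}, the endpoints of this range have ratio at least $S^2\sqrt n$, so a coarse grid of radii is enough.

Let $q=(S^2\sqrt n)^{1/5}$, and suppose for now that $q\ge16$. Define
\begin{align*}
\ell_{\max}=S\sqrt n\,\nu_{\max},\qquad J=2+\Big\lceil\frac{\log R}{2\log q}\Big\rceil,\qquad\rho_j=\ell_{\max}\,q^{-j}\quad(j=1,\dots,J).
\end{align*}
Let $k_1$ and $k_2$ be the least odd integers with $k_1\ge2\log(2J/\delta)/\log(q/12)$ and $k_2\ge18\log(4/\delta)$. The method has three stages, and all its probes are independent.
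\begin{enumerate}
\item At each radius $\rho_j$, take $k_1$ probes. Say that $\rho_j$ \emph{passes} if their median exceeds $q\rho_j$. Let $\hat\rho$ be the largest radius that passes. If none passes, return $0$.
\item Let $\hat\ell$ be the median of $k_2$ probes of radius $\hat\rho/q$. If $\hat\ell=0$, return $0$.
\item Return the FFD estimate with $\sigma=\theta\hat\ell/(2\sqrt n)$.
\end{enumerate}

\begin{theorem}\label{thm:ranup}
Let $n\ge1$, $R\ge1$, $\theta\in(0,1)$, $S\ge16/\theta$ and $0<\delta\le1/2$. Put $J_0=1+\log R/\log(Sn)$. Then
\begin{align*}
\Nran\le n+C\log\frac1\delta+CJ_0\Big(1+\frac{\log(J_0/\delta)}{\log(Sn)}\Big).
\end{align*}
\end{theorem}

\begin{proof}
If $q<16$, then $n$ and $S$ are bounded by absolute constants, and Corollary~\ref{cor:det} gives the result. Assume that $q\ge16$. Then $\log(q/12)\ge\frac1{10}\log q$ and $\log q\ge\frac1{10}\log(Sn)$. The cost of the method, which is at most $n+2Jk_1+2k_2$, therefore obeys the stated bound.

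Suppose that \eqref{eq:thr} holds, and let $\ell_*=\min\{\ell,\ell_{\max}\}$. Then $\ell_*\ge S\sqrt n\,\nu$. It follows that $\ell_{\max}/\ell_*\le\sqrt R$, and that at every radius $\rho$,
\begin{align}\label{eq:eta}
\eta\le\frac{\ell_*^2}{q^5\rho}.
\end{align}

Consider the first stage. At a radius $\rho_j\ge\ell$ we have $\ell+\rho_j+\eta\le3\rho_j$, so \eqref{eq:probe} gives $\P(D>q\rho_j)\le9/q^2\le3/q$. By the choice of $J$, one of the radii lies in $(\ell_*/q^3,\ell_*/q^2]$. At this radius $q\rho_j\le\ell/q$, and $\eta\le\ell/q$ by \eqref{eq:eta}. Hence
\begin{align*}
\P(D\le q\rho_j)\le\frac{2/q}{1-q^{-2}}\le\frac3q.
\end{align*}
In both cases, the median falls on the wrong side of $q\rho_j$ only if at least half of the probes do. This has probability at most $2^{k_1}(3/q)^{k_1/2}\le\delta/(2J)$. By a union bound, with probability at least $1-\delta/2$ some radius passes and $\ell_*/q^3<\hat\rho<\ell$.

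Condition on such an outcome. The second stage then has $\rho\le\ell/16$, and $\eta\le\ell/16$ by \eqref{eq:eta}. So \eqref{eq:probe} gives $\P(D>2\ell)\le1/3$ and $\P(D\le\ell/4)\le1/3$. By Hoeffding's inequality, $\ell/4\le\hat\ell\le2\ell$ except with probability $2e^{-k_2/18}\le\delta/2$. Lemma~\ref{lem:last} completes the proof.
\end{proof}

\subsection{Lower Bound for Randomized Methods}

The first stage visits every radius of its grid. The next result shows that this search cannot be replaced by bisection, and that its dependence on $\delta$ has the right order.

\begin{theorem}\label{thm:ranlow}
Let $R\ge1$, $0<\theta\le1/2$, $S\ge16$ and $e^{-n}\le\delta\le1/4$. Then, even for rounding noise,
\begin{align*}
\Nran\ge c\left(n+\frac{\log R}{\log(Sn)}\Big(1+\frac{\log(1/\delta)}{\log(Sn)}\Big)\right).
\end{align*}
\end{theorem}

\begin{proof}
Consider a method with $N$ evaluations and threshold $S$. A standard argument with linear functions, given in Appendix~\ref{app:linear}, shows that
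\begin{align}\label{eq:linear}
N\ge(1-2\delta)(1-\theta^2)n\ge3n/8.
\end{align}
For the other two terms we may assume that $R>1$.

Draw $\log\nu$ uniformly from $[\log\nu_{\min},\log\nu_{\max}]$, an interval of length $\frac12\log R$. Independently, draw $Z\sim\mathcal N(0,I_n)$. Put $\epsilon_f=L\nu^2$ and
\begin{align}\label{eq:bump}
\phi(y)=a\T y\,\Big(1-\frac{\|y\|^2}{\rho^2}\Big)_+^2,\qquad\text{where}\quad a=100SL\nu Z,\quad\rho=6400S\sqrt n\,\nu.
\end{align}
Let $f$ be given by rounding noise. We have $\nabla\phi(0)=a$, and $\nabla\phi$ is $(16\|a\|/\rho)$-Lipschitz; see Appendix~\ref{app:bump}. Hence Assumption~\ref{as:smooth} and condition \eqref{eq:thr} hold on the event
\begin{align*}
\mathcal G=\{\sqrt n/100\le\|Z\|\le4\sqrt n\}.
\end{align*}
By \eqref{eq:gauss}, $\P(\mathcal G^c)\le2e^{-4n}\le2\delta^4\le\delta$.

For each seed, let $y_1,\dots,y_N$ be the points queried when all answers are zero, padded with the origin if necessary. These points are independent of $(\nu,Z)$. Let $\mathcal E$ be the event that $|a\T y_i|\le\epsilon_f$ for every $i$ with $\|y_i\|<\rho$. On $\mathcal E$, the method sees only zeros.

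The event $\mathcal E\cap\mathcal G$ is invariant under $Z\mapsto-Z$, and one output cannot satisfy \eqref{eq:norm} for both signs. Therefore $\frac12\P(\mathcal E\cap\mathcal G)\le\delta$, and so $\P(\mathcal E)\le3\delta$.

Put $t_i=100S\|y_i\|/\nu$ and $T=640000S^2\sqrt n$. With $\xi\sim\mathcal N(0,1)$, let $\pi(t)=\P(|\xi|\le1/t)$ for $0<t<T$, and let $\pi(t)=1$ otherwise. Applying \eqref{eq:sidak} conditionally on the seed and on $\nu$, we obtain
\begin{align}\label{eq:prod}
3\delta\ge\P(\mathcal E)\ge\E\prod_{i=1}^N\pi(t_i).
\end{align}

For $0<t\le1$ we have $1-\pi(t)\le t^2$ and $\pi(t)\ge1/2$, so that $-\log\pi(t)\le2t^2$. For $1\le t<T$ we have $\pi(t)\ge\pi(1)/t\ge1/(2t)$. Given the seed, either $t_i=0$ or $\log t_i$ has density at most $2/\log R$. Since $\log T\le C\log(Sn)$, integration gives
\begin{align*}
\E[1-\pi(t_i)]&\le\frac{2}{\log R}\Big(\frac12+\log T\Big)\le\frac{C\log(Sn)}{\log R},\\
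\E[-\log\pi(t_i)]&\le\frac{2}{\log R}\big(1+\log T\,\log(2T)\big)\le\frac{C\log^2(Sn)}{\log R}.
\end{align*}
We insert the first estimate in \eqref{eq:prod} through $\prod_i\pi(t_i)\ge1-\sum_i(1-\pi(t_i))$, and the second through Jensen's inequality. The results are
\begin{align*}
3\delta\ge1-\frac{CN\log(Sn)}{\log R}\qquad\text{and}\qquad3\delta\ge\exp\Big(-\frac{CN\log^2(Sn)}{\log R}\Big).
\end{align*}
For $\delta\le1/4$ we have $1-3\delta\ge1/4$ and $\log\frac1{3\delta}\ge\frac15\log\frac1\delta$. Hence $N\ge c\log R/\log(Sn)$ and $N\ge c\log R\,\log(1/\delta)/\log^2(Sn)$. Together with \eqref{eq:linear}, this proves the theorem.
\end{proof}

\begin{corollary}\label{cor:ran}
If $0<\theta\le1/2$, $S\ge16/\theta$, $e^{-n}\le\delta\le1/4$ and $0\le\log R\le n^2$, then
\begin{align*}
\Nran=\Theta\left(n+\frac{\log R}{\log(Sn)}\Big(1+\frac{\log(1/\delta)}{\log(Sn)}\Big)\right)
\end{align*}
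with absolute constants.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:ranup} we now have $\log(1/\delta)\le n$ and $\log J_0\le2\log(Sn)$. The resulting upper bound matches Theorem~\ref{thm:ranlow}.
\end{proof}

\subsection{Deterministic vs.\ Randomized Sampling}

Take $\theta=1/2$, $\delta=1/4$, a budget of $2n$ evaluations, and $n$ sufficiently large. By \eqref{eq:budget}, the best deterministic threshold is of order $R^{1/8}$ for all $R\ge256$. By Theorem~\ref{thm:ranup}, a randomized method with the same budget keeps the threshold $S=32$ for all $R\le n^{cn}$. If we instead fix $S=32$ and compare costs, then for $1\le\log R\le n^2$,
\begin{align*}
\frac{\Ndet}{\Nran}=\Theta\big(\min\{\log R,\ n\log n\}\big).
\end{align*}
We close the section with three variations of the model.

\paragraph{Strong convexity.} Under Assumption~\ref{as:noise}, Theorem~\ref{thm:detlow} holds with $c_0/3$ in place of $c_0$ even if $\phi$ is known to be $(L/3)$-strongly convex. In its proof, answer each query $y$ with $L\|y\|^2/3$, and use the functions $L\|y\|^2/3+\phi_\pm(y)/3$. The noise is then $-\phi_\pm/3$ on $\X$ and zero elsewhere, so it is no longer rounding noise.

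\paragraph{Known $\epsilon_f$ and unknown $L$.} Suppose instead that $\epsilon_f$ is known and that $L$ lies in an interval of ratio $R$. Then $\nu$ again ranges over an interval of ratio $\sqrt R$. The proof of Theorem~\ref{thm:detlow} applies with $L=\epsilon_f/\nu^2$. The proof of Theorem~\ref{thm:detup} applies once the expression in braces in \eqref{eq:rep} is replaced by $(|f(\sigma_je_i)-f(0)-a\sigma_j|-2\epsilon_f)/\sigma_j^2$, which is at most $L/2$ at $a=\partial_i\phi(0)$. So \eqref{eq:budget} holds in this model too.

\paragraph{Both unknown.} Suppose that $L\in[L_{\min},L_{\max}]$ and $\epsilon_f\in[\emin,\emax]$, and that both intervals have ratio $R$. Then additional evaluations cannot remove the dependence of the threshold on $R$. The argument is in the spirit of Bakushinskii \cite{Bak}. Put $\nu=\sqrt{\emax/L_{\max}}$, $b=\sqrt{L_{\max}\emax}$ and
\begin{align*}
f(y)=\emax\sin(e_1\T y/\nu)-\tfrac12b\,e_1\T y.
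\end{align*}
These data are consistent with $\phi=f$ for the parameters $(L_{\max},\emin)$. They are also consistent with $\phi(y)=-\frac12b\,e_1\T y$ for the parameters $(L_{\min},\emax)$. The two gradients at the origin are $\pm\frac12be_1$, and in both cases $\sqrt{L\epsilon_f}=b/\sqrt R$. Hence every method with $\delta<1/2$ has $S>\frac12\sqrt{R/n}$, whatever its budget.

\section{Final Remarks}\label{sec:final}

When the noise level is known, the analysis of \cite{BCCS} favors deterministic finite differences. When it is unknown, random directions have a specific use, which is to choose the sampling radius. For fixed $\theta$ and $S\ge16/\theta$, a deterministic method pays on the order of $n$ evaluations for every order of magnitude of uncertainty in $\epsilon_f$. A randomized method pays for the $n$ coordinate differences once, and then only for a search over scales.

Our bounds concern a single gradient estimate made without side information. During an optimization run, earlier iterations may supply the rough value of $\|\nabla\phi(x)\|$ that Lemma~\ref{lem:last} needs. We therefore do not claim that the cost recurs at every iteration. The constants have not been optimized, and we make no claim about numerical performance.

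Two questions remain. One is the randomized cost for $\delta<e^{-n}$ or $\log R>n^2$, which Corollary~\ref{cor:ran} does not cover. The other is the analogue of Theorem~\ref{thm:detlow} for functions with Lipschitz Hessians and central differences. Our approach would need a substitute for Lemma~\ref{lem:interp} that controls third derivatives with constants independent of $n$.

\appendix
\section{Derivations}\label{app}

\subsection{Proof of Lemma~\ref{lem:interp}}\label{app:interp}

For $w\in\R^n$, define
\begin{align*}
U(w)&=2\|w\|^2+\min_{y\in\X}\big\{v\T y+\tfrac12+2\|w-y\|^2\big\},\\
B(w)&=2\|w\|^2+\max_{z\in\X}\big\{v\T z-\tfrac12-2\|w-z\|^2\big\}.
\end{align*}
By \eqref{eq:flat} and $\|y-z\|^2\le2\|w-y\|^2+2\|w-z\|^2$, we have $B\le U$. The function $B$ is a maximum of affine functions, so it is convex. The convex envelope $Q=U^{**}$ therefore satisfies $B\le Q\le U$.

The function $U$ is a minimum of finitely many quadratics with Hessian $8I$. Its conjugate $U^*$ is thus a maximum of quadratics with Hessian $I/8$, and is $\frac18$-strongly convex. It follows that $Q$ is differentiable and that
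\begin{align*}
\|\nabla Q(w)-\nabla Q(w')\|^2\le8\,(\nabla Q(w)-\nabla Q(w'))\T(w-w').
\end{align*}
Put $\psi(w)=Q(w)-2\|w\|^2$. Expanding the square and using the last inequality gives $\|\nabla\psi(w)-\nabla\psi(w')\|^2\le16\|w-w'\|^2$. For $y\in\X$, the inequalities $B(y)\le Q(y)\le U(y)$ give $|\psi(y)-v\T y|\le1/2$.

Finally, $\nabla\psi(0)=\nabla Q(0)$. Since $Q$ is convex and $0\in\X$,
\begin{align*}
\nabla Q(0)\T w\le Q(w)-Q(0)\le U(w)-B(0)\le1+4\|w\|^2.
\end{align*}
Maximizing over $\|w\|=1/2$ yields $\|\nabla\psi(0)\|\le4$.

\subsection{Derivation of \eqref{eq:probe}}\label{app:probe}

Let $h(u)=(\phi(\rho u)-\phi(-\rho u))/(2\rho L)$. Then $D$ differs from $\sqrt n\,|h(u)|$ by at most $\eta$. The function $h$ is odd, and on the unit ball
\begin{align*}
\big\|\nabla h(u)-\nabla\phi(0)/L\big\|\le\rho.
\end{align*}

For the first bound we use the Poincar\'e inequality, as is done for odd Lipschitz functions in \cite{Loginov}. A uniform point of the unit ball in $\R^n$ has the law of the first $n$ coordinates of a uniform point on the unit sphere in $\R^{n+2}$. On that sphere, a $1$-Lipschitz function has variance at most $1/(n+1)$. Since $\E h(u)=0$, we get $n\,\E h(u)^2\le(\ell+\rho)^2$. Hence $\E D^2\le(\ell+\rho+\eta)^2$, and Markov's inequality applies.

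For the second bound, let $\rho<\ell$. Along each chord of the ball in the direction $\nabla\phi(0)$, the function $h$ increases at rate at least $\ell-\rho$. The set $\{\sqrt n\,|h|\le t+\eta\}$ therefore meets each such chord in length at most $2(t+\eta)/(\sqrt n(\ell-\rho))$. By Fubini's theorem, its probability is at most this length times $\omega_{n-1}/\omega_n$, where $\omega_n$ is the volume of the unit ball in $\R^n$.

It remains to check that $\omega_{n-1}/\omega_n\le\sqrt n/2$. This is an equality for $n=1$. For $n\ge2$, the inequality $\Gamma(s+\frac12)\le\sqrt s\,\Gamma(s)$ gives $\omega_{n-1}/\omega_n\le\sqrt{(n+1)/(2\pi)}\le\sqrt n/2$.

\subsection{Derivation of \eqref{eq:linear}}\label{app:linear}

We may assume that $N<n$. Fix $\epsilon_f$, and let $\phi(y)=\lambda Z\T y$ with $Z\sim\mathcal N(0,I_n)$, $\lambda>0$ and rounding noise. Fix the seed. Choose orthonormal vectors $b_1,\dots,b_N$ in turn, so that the $i$-th query lies in the span of $b_1,\dots,b_i$ and $b_i$ depends only on $b_1\T Z,\dots,b_{i-1}\T Z$. Complete them to an orthonormal basis that depends only on $b_1\T Z,\dots,b_N\T Z$. By successive conditioning, the coordinates of $Z$ in this basis are independent standard Gaussians.

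Write $Z=Z_\parallel+Z_\perp$, where $Z_\parallel$ is the projection on the span of $b_1,\dots,b_N$. Replacing $Z_\perp$ by $-Z_\perp$ preserves the law of $Z$, its norm, and the output of the method. If the output satisfies \eqref{eq:norm} for both vectors, then $\|Z_\perp\|\le\theta\|Z\|$. Since $\E[\|Z_\parallel\|^2/\|Z\|^2]=N/n$, Markov's inequality bounds the probability of this event by $N/((1-\theta^2)n)$. Averaging over the seed, we obtain
\begin{align*}
\P\big(\lambda\|Z\|\ge S\sqrt{nL\epsilon_f}\big)\le2\delta+\frac{N}{(1-\theta^2)n}.
\end{align*}
Letting $\lambda\to\infty$ gives \eqref{eq:linear}.

\subsection{Smoothness of \eqref{eq:bump}}\label{app:bump}

The function $\chi(y)=(1-\|y\|^2/\rho^2)_+^2$ is continuously differentiable and vanishes for $\|y\|\ge\rho$. For $\|y\|<\rho$, with $s=\|y\|^2/\rho^2$,
\begin{align*}
\nabla\chi(y)=-\frac{4(1-s)}{\rho^2}\,y,\qquad\nabla^2\chi(y)=-\frac{4(1-s)}{\rho^2}\,I+\frac{8}{\rho^4}\,yy\T.
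\end{align*}
Thus $\|\nabla\chi\|\le4/\rho$ and $\|\nabla^2\chi\|\le8/\rho^2$. Inside the ball of radius $\rho$, the Hessian of $\phi(y)=(a\T y)\chi(y)$ is $a\nabla\chi\T+\nabla\chi\,a\T+(a\T y)\nabla^2\chi$, which has norm at most $16\|a\|/\rho$. The gradient of $\phi$ is continuous and vanishes outside the ball, so it is $(16\|a\|/\rho)$-Lipschitz on $\R^n$.

\end{document}
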